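# Exact thresholds for mean square stabilization of LTV systems over uncertain channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time linear time varying (LTV) plant whose inputs share one memoryless multiplicative channel with mean $\mu\neq0$ and variance $\sigma^2>0$. The coefficients are known and bounded, and the state matrices have bounded inverses. Diwadkar and Vaidya gave a necessary condition for mean square stabilization when there are fewer inputs than states. We obtain necessary and sufficient conditions, and the optimal decay rates, for any number of inputs. The conditions have the form $\sigma^2(e^{2H}-1)/\mu^2<1$, where $H$ compares the volume growth of each quotient subsystem with the number of inputs acting on it. For arbitrary coefficient sequences, we characterize stabilization by bounded gains that is uniform in the initial time, or robust to small state noise. For stationary ergodic coefficients, we characterize almost surely the original stability notion of Diwadkar and Vaidya, and $H$ is a supremum of sums of Lyapunov exponents divided by mean input ranks. An example shows that their condition is not sufficient, even with one input.

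## I. Introduction

Randomness in an actuation channel limits the instability that feedback can overcome. This has been known since the uncertainty threshold principle [1], and locating the limit is a basic problem of networked control. This paper locates it for LTV plants with $N$ states and $M$ inputs that share a scalar channel.

Most exact results concern time invariant plants. For one input, the threshold depends on the product of the unstable eigenvalues [2]. For an invertible input matrix it depends on the spectral radius, and in between it can be computed from linear matrix inequalities [3], [4]. Other channel structures are treated in [5], [6], and periodic transmission schedules in [7]. Criteria in terms of the solvability of Riccati equations are available for time varying stochastic systems [8] and for sampled systems [9]. Kalman filtering with intermittent observations has a different threshold [10], because the filter gain may depend on the realized losses.

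The closest work is that of Diwadkar and Vaidya [11]. They consider uniformly controllable LTV plants with an exponential dichotomy and Lyapunov exponents $\Lambda_1\ge\dots\ge\Lambda_N$. For $M<N$ they prove that mean square exponential stabilization requires

$$\sigma^2\,\frac{\exp\big(\frac2M\sum_i\Lambda_i^+\big)-1}{\mu^2}<1,\qquad \Lambda^+=\max\{\Lambda,0\}.\tag{1}$$

They also settle the case of invertible input matrices. They suggest from simulations that (1) may be sufficient for $M=1$, and they expect a sharper condition for $1<M<N$ to involve only some of the exponents. Related necessary conditions for nonlinear plants appear in [12], [13].

We make two contributions.

1. For all bounded coefficient sequences with boundedly invertible state matrices, Theorem 11 gives the best uniform rate and the best robust rate achievable with bounded gains. The formulas involve only volumes and numerical ranks in the open-loop system. No controllability, dichotomy or existence of Lyapunov exponents is assumed.
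2. When the coefficients are also stationary and ergodic, Theorem 13 gives, almost surely, the exact rate and threshold in the sense of [11]. If the nonnegative exponents are simple, the correct replacement for $\frac1M\sum_i\Lambda_i^+$ in (1) is
$$\max_S\ \frac{\sum_{i\in S}\Lambda_i}{\text{mean rank of the input on the modes in }S}.$$

Our lower bound applies the determinant argument of [11] to every quotient subsystem. The main new step is the matching controller in Theorem 10. Since there is no algebraic Riccati equation to solve, we estimate the Riccati recursion directly, using a potential that selects a large gap in the spectrum of the cost matrix. The link between singular value gaps and invariant subspaces is familiar from dominated splittings [14]. The ergodic part uses two classical ideas: invariant measures on Grassmann bundles [15], and the maximal destabilizing subbundle of Harder and Narasimhan [16].

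Section II fixes the model and definitions. Section III contains the results and their proofs. Section IV works out three examples, and Section V concludes.

## II. Preliminaries

The plant is

$$x(t+1)=A(t)x(t)+\gamma(t)B(t)u(t),\qquad x(t)\in\mathbb R^N,\ u(t)\in\mathbb R^M,\ t\ge0.\tag{2}$$

As in [11], the sequences $A$ and $B$ are known to the designer. A control law is *causal* if $u(t)$ depends only on the initial state and on the values of $\gamma$ before time $t$.

**Assumption 1.** The $\gamma(t)$ are independent real random variables with mean $\mu\ne0$ and variance $\sigma^2\in(0,\infty)$. There are $a,b\ge1$ such that $\|A(t)\|\le a$, $\|A(t)^{-1}\|\le a$ and $\|B(t)\|\le b$ for all $t$.

This assumption is in force throughout. Put

$$q=\frac{\sigma^2}{\mu^2+\sigma^2},\qquad h=\frac12\log\frac1q .$$

The number $h$ is the mean square capacity of [2], in natural logarithms. An erasure channel with delivery probability $p$ has $q=1-p$.

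We write $\pi_W$ for the orthogonal projection onto $W$, and $|x|_P^2=x'Px$. Eigenvalues $\lambda_i$ and singular values $\mathrm{sv}_i$ are listed in decreasing order. For $P>0$, let $\ell_d(P)=\sum_{i\le d}\log\lambda_i(P)$.

**Definition 2 (Mean square exponents).** For a bounded gain sequence $K$ and $\zeta\ge0$, consider

$$x(t+1)=\big(A(t)+\gamma(t)B(t)K(t)+\zeta\,\Xi(t)\big)x(t).$$

The entries of the matrices $\Xi(t)$ are independent standard normal variables, independent of $\gamma$. Let $g_\zeta(s,t)=\log\max_{|x(s)|=1}E|x(t)|^2$, and define

$$\begin{aligned}
\kappa_0(K)&=\limsup_{t\to\infty}\tfrac1t\,g_0(0,t),\\
\kappa_{\rm rob}(K)&=\inf_{\zeta>0}\limsup_{t\to\infty}\tfrac1t\,g_\zeta(0,t),\\
\kappa_{\rm unif}(K)&=\limsup_{m\to\infty}\tfrac1m\sup_{s\ge0}g_0(s,s+m).
\end{aligned}$$

The plant is *stabilizable*, *robustly stabilizable* or *uniformly stabilizable* if some bounded $K$ makes the corresponding exponent negative.

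The inequality $\kappa_0<0$ is the stability notion of [11]. The inequality $\kappa_{\rm rob}<0$ asks that this stability survive some state noise, however small. The inequality $\kappa_{\rm unif}<0$ asks for the same decay estimate from every initial time.

**Remark 3.** We use three elementary facts.

- Conditioning on an intermediate state gives $g_\zeta(s,t')\le g_\zeta(s,t)+g_\zeta(t,t')$.
- At each step, the term $\zeta\Xi$ adds $\zeta^2E|x(t)|^2I$ to the second moment matrix. Hence $g_0\le g_\zeta$ and $\kappa_0\le\kappa_{\rm rob}$.
- For fixed $m$, the quantity $g_\zeta(s,s+m)$ is bounded and uniformly continuous in $\zeta$ and in the matrices $A,B,K$, when these and $A^{-1}$ stay bounded. Indeed, its exponential is the norm of a matrix polynomial in them. This norm is at least $(q/a^2)^m$, because $E|z+\gamma v|^2\ge q|z|^2$ for all $z,v$.

**Definition 4 (Volume growth and input rank).** A *subspace trajectory* is a sequence of nonzero subspaces with $A(t)'W(t+1)=W(t)$. Equivalently, $A(t)W(t)^\perp=W(t+1)^\perp$. The projected state $y(t)=\pi_{W(t)}x(t)$ then obeys the closed equation

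$$y(t+1)=\pi_{W(t+1)}A(t)\,y(t)+\gamma(t)\,\pi_{W(t+1)}B(t)\,u(t).\tag{3}$$

Let $j(t,W)$ be the logarithm of the absolute determinant of $\pi_{W(t+1)}A(t):W(t)\to W(t+1)$ in orthonormal bases. By taking adjoints, it is also the logarithmic volume expansion of $A(t)'$ on $W(t+1)$. For $\epsilon\ge0$, let $r_\epsilon(t,W)$ be the number of singular values of $\pi_{W(t+1)}B(t)$ that exceed $\epsilon$. Thus $r_0$ is the ordinary rank. For $c>0$, set

$$\Gamma_\epsilon(s,T;c)=\sup_W\ \frac{2}{\dim W}\sum_{t=s}^{s+T-1}\big(j(t,W)-c\,r_\epsilon(t,W)\big).$$

We omit $c$ when $c=h$. The quantity $\Gamma_\epsilon$ is nondecreasing in $\epsilon$, and $|\Gamma_\epsilon(s,T)|\le2T(\log a+h)$. Its worst case and its average over windows define

$$\Theta_{\rm unif}(c)=\inf_{\epsilon>0,\,T\ge1}\frac1T\sup_{s\ge0}\Gamma_\epsilon(s,T;c),\qquad
\Theta_{\rm rob}(c)=\inf_{\epsilon>0,\,T\ge1}\limsup_{n\to\infty}\frac1{nT}\sum_{s<n}\Gamma_\epsilon(s,T;c).\tag{4}$$

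These definitions are modeled on the classical Bohl and upper central exponents.

The next assumption is used only where it is named.

**Assumption 5 (Ergodic coefficients).** There is an invertible, ergodic, measure preserving map $\vartheta$ of a standard probability space $(\Omega,\mathbb P)$ such that $A(t)=A(\vartheta^t\omega)$ and $B(t)=B(\vartheta^t\omega)$. Here $A$ and $B$ are measurable functions obeying the bounds of Assumption 1.

The realization $\omega$ is fixed and known, and $E$ does not average over it. By the two-sided Oseledets theorem [15, Ch. 3], $\mathbb R^N$ splits almost surely into invariant spaces whose nonzero vectors have a common growth rate as $t\to\pm\infty$. These rates, with multiplicity, are the Lyapunov exponents $\Lambda_1\ge\dots\ge\Lambda_N$. Their sum is $\int\log|\det A|\,d\mathbb P$.

**Definition 6 (Invariant bundle).** An *invariant bundle* is a measurable family of nonzero subspaces with $A(\omega)'W(\vartheta\omega)=W(\omega)$ almost surely. Its dimension is almost surely constant. Its mean volume growth and mean input rank are

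$$\chi(W)=\int j(0,W)\,d\mathbb P,\qquad \rho(W)=\int r_0(0,W)\,d\mathbb P .$$

## III. Main Results

We first prove lower and upper bounds on finite intervals, and then derive the two main theorems.

Let $P>0$, let $\mathcal B$ be a subspace, and let $\Pi$ be the $P$-orthogonal projection onto $\mathcal B$. Define $G_{\mathcal B}(P)=P\big(I-(1-q)\Pi\big)$. The following lemma is the usual completion of squares.

**Lemma 7.** For every $z$,

$$\min_{v\in\mathcal B}E|z+\gamma v|_P^2=z'G_{\mathcal B}(P)z,$$

and the minimum is attained at $v=-\frac{\mu}{\mu^2+\sigma^2}\Pi z$. Enlarging $\mathcal B$ decreases $G_{\mathcal B}(P)$. Moreover, if the columns of $Y$ form a basis of $\mathcal B$, then

$$qP\le G_{\mathcal B}(P)\le P,\qquad \det G_{\mathcal B}(P)=q^{\dim\mathcal B}\det P,$$

$$G_{\mathcal B}(P)^{-1}=P^{-1}+(q^{-1}-1)\,Y(Y'PY)^{-1}Y'.\tag{5}$$

**Proof.** Minimizing $|z|_P^2+2\mu z'Pv+(\mu^2+\sigma^2)|v|_P^2$ over $\mathcal B$ gives the stated minimizer and the value $|z|_P^2-(1-q)|\Pi z|_P^2$. The inequalities follow. The matrix $I-(1-q)\Pi$ has determinant $q^{\dim\mathcal B}$ and inverse $I+(q^{-1}-1)\Pi$. Finally, $\Pi=Y(Y'PY)^{-1}Y'P$. ∎

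**Lemma 8.** Under any causal control law, linear or not,

$$\log\sup_{|x(s)|=1}E|x(s+T)|^2\ge\Gamma_0(s,T).$$

**Proof.** Fix a subspace trajectory of dimension $d$. Write (3) in orthonormal bases, with matrices $\hat A(t)$ and $\hat B(t)$. Set $P(s+T)=I_d$ and

$$P(t)=\hat A(t)'\,G_{\operatorname{Im}\hat B(t)}(P(t+1))\,\hat A(t).$$

Lemma 7 and successive conditioning give $E|x(s+T)|^2\ge E|y(s+T)|^2\ge|y(s)|^2_{P(s)}$. Lemma 7 also gives $\log\det P(s)=2\sum_t(j-hr_0)$. Choose $x(s)\in W(s)$ to be a unit top eigenvector of $P(s)$, and use $\lambda_1(P(s))\ge(\det P(s))^{1/d}$. ∎

For the converse we need a version of the determinant identity for the $d$ largest eigenvalues. Call a $d$-dimensional subspace $W$ *$\tau$-dominant* for $P>0$ if

$$|v|_P^2\le\tau^2\lambda_d(P)\,|v|^2\qquad\text{for all }v\in W^\perp .$$

For $d=N$ this condition is empty.

**Lemma 9.** Let $W$ have dimension $d\geq1$ and be $\tau$-dominant for $P$.

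(i) Suppose $\mathcal B$ contains an $r$-dimensional subspace $\mathcal B_0$ on which $|\pi_Wv|\ge\delta|v|$, where $0<\delta\le1$ and $\tau\le\delta/4$. Then

$$\ell_d(G_{\mathcal B}(P))\le\ell_d(P)-2hr+\frac{4N\tau^2}{q\delta^2}.$$

(ii) Suppose $\|A^{\pm1}\|\le a$ and $a^2\tau\le\frac12$. Let $j$ be the logarithmic volume expansion of $A'$ on $W$. Then

$$\ell_d(A'PA)\le\ell_d(P)+2j+4Na^2\tau .$$

**Proof.** Write $\lambda_i=\lambda_i(P)$.

(i) Let $w\in W$ be a unit vector. The space $W^\perp+\mathbb Rw$ has dimension $N-d+1$, so it contains a unit vector of $P$-norm at least $\sqrt{\lambda_d}$. Dominance and the triangle inequality then give $|w|_P\ge(1-\tau)\sqrt{\lambda_d}$. Hence, for $v\in\mathcal B_0$,

$$|v|_P\ge\sqrt{\lambda_d}\,\big(|\pi_Wv|-2\tau|v|\big)\ge\tfrac12\delta\sqrt{\lambda_d}\,|v|.$$

Let $G_0=G_{\mathcal B_0}(P)$. Taking an orthonormal basis of $\mathcal B_0$ in (5), we obtain

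$$G_0^{-1}\le P^{-1}+\frac{4}{q\delta^2\lambda_d}\,I .$$

By dominance and the min-max principle, $\lambda_i\le\tau^2\lambda_d$ for $i>d$. Therefore

$$\frac1{\lambda_i(G_0)}\le\frac1{\lambda_i}\Big(1+\frac{4\tau^2}{q\delta^2}\Big)\qquad(i>d).$$

Thus the small eigenvalues barely move, while $\log\det G_0=\log\det P-2hr$. Subtracting $\sum_{i>d}\log\lambda_i(G_0)$ from this identity gives the claimed bound for $\ell_d(G_0)$. Finally, $G_{\mathcal B}(P)\le G_0$.

(ii) Put $S=P^{1/2}$. We have $\|S(I-\pi_W)A\|\le a\tau\sqrt{\lambda_d}$, and $\mathrm{sv}_i(SA)\ge\sqrt{\lambda_d}/a$ for $i\le d$. Hence

$$\mathrm{sv}_i(S\pi_WA)\ge(1-a^2\tau)\,\mathrm{sv}_i(SA)\qquad(i\le d).$$

The map $S\pi_WA$ vanishes on $(A'W)^\perp$. On $A'W$ it is the composition of $\pi_WA:A'W\to W$ with $S|_W$. The product of its $d$ nonzero singular values is therefore at most $e^{j}e^{\ell_d(P)/2}$. It follows that

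$$\ell_d(A'PA)\le\ell_d(P)+2j-2d\log(1-a^2\tau).$$

Now use $-\log(1-x)\le2x$ for $0\le x\le\frac12$. ∎

The next theorem constructs the controller.

**Theorem 10.** Let $\epsilon,\eta\in(0,1]$ and $T\ge1$. There are constants $k$ and $C$, depending only on $N,a,b,\mu,\sigma,\epsilon,\eta,T$, with the following property. On every interval $[s,s+m)$ there are gains with $\|K(t)\|\le k$ and

$$g_0(s,s+m)\le\frac1T\sum_{t=s}^{s+m-1}\big(\Gamma_\epsilon(t,T)+\eta\big)+C.\tag{6}$$

**Proof.** Set

$$\delta=\frac{\epsilon}{2b},\qquad \tau_*=\frac{\eta\,\delta\sqrt q}{8NTa^2},\qquad L=2\log\frac{(a^2/\sqrt q)^T}{\tau_*}.$$

*Step 1: removing weak inputs.* Obtain $\tilde B(t)$ from $B(t)$ by replacing the singular values that are at most $\epsilon/2$ with zero. Let $\mathcal B(t)=\operatorname{Im}\tilde B(t)$. The pseudoinverse satisfies $\|\tilde B^+\|\le2/\epsilon$, and $B\tilde B^+v=v$ for $v\in\mathcal B$.

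Suppose $\pi_WB$ has $r$ singular values above $\epsilon$. Then on some $r$-dimensional space of inputs,

$$|\pi_W\tilde Bu|\ge\tfrac\epsilon2|u|\ge\delta|\tilde Bu|.$$

The image of that space under $\tilde B$ is a subspace $\mathcal B_0$ as in Lemma 9(i).

*Step 2: the potential.* For $P>0$ put

$$z_i=\log\lambda_i(P)+(i-1)L,\qquad \psi(P)=\max_{1\le d\le N}\frac1d\sum_{i\le d}z_i .$$

Then $\log\|P\|\le\psi(P)\le\log\|P\|+NL/2$. Suppose the maximum is attained at $d<N$. Comparing with the neighboring averages gives $z_d\ge\psi(P)\ge z_{d+1}$, that is,

$$\lambda_{d+1}(P)\le e^{-L}\lambda_d(P).\tag{7}$$

Let $P^\sharp$ be obtained by raising every eigenvalue below $e^{\psi(P)-NL}$ to that value. The altered indices form a final segment, and their new $z_i$ are at most $\psi(P)$. Hence

$$P^\sharp\ge P,\qquad\psi(P^\sharp)=\psi(P),\qquad\lambda_1(P^\sharp)/\lambda_N(P^\sharp)\le e^{NL}.\tag{8}$$

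*Step 3: one block.* Given any $P(t_0+T)>0$, run the backward recursion

$$Q(t)=G_{\mathcal B(t)}(P(t+1)),\qquad P(t)=A(t)'Q(t)A(t),\qquad t_0\le t<t_0+T.$$

We claim that

$$\psi(P(t_0))\le\psi(P(t_0+T))+\Gamma_\epsilon(t_0,T)+\eta.\tag{9}$$

Let $d$ attain $\psi(P(t_0))$. Let $W(t_0)$ be the span of the top $d$ eigenvectors of $P(t_0)$, and extend it to a subspace trajectory. By (7), $W(t_0)$ is $e^{-L/2}$-dominant for $P(t_0)$.

Suppose $W(t)$ is $\tau$-dominant for $P(t)$. For $v\in W(t+1)^\perp$ we have $A(t)^{-1}v\in W(t)^\perp$, so

$$|v|_{Q(t)}^2=|A(t)^{-1}v|^2_{P(t)}\le\tau^2a^2\lambda_d(P(t))|v|^2\le\tau^2a^4\lambda_d(Q(t))|v|^2.$$

Thus $W(t+1)$ is $a^2\tau$-dominant for $Q(t)$. Since $qP(t+1)\le Q(t)\le P(t+1)$, it is $(a^2\tau/\sqrt q)$-dominant for $P(t+1)$. By the choice of $L$, the space $W(t+1)$ is $\tau_*$-dominant for both $Q(t)$ and $P(t+1)$ throughout the block.

Apply Lemma 9(i) to $P(t+1)$ and Lemma 9(ii) to $Q(t)$, and sum over $t$:

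$$\ell_d(P(t_0))\le\ell_d(P(t_0+T))+2\sum_t\big(j(t,W)-hr_\epsilon(t,W)\big)+4NT\Big(\frac{\tau_*^2}{q\delta^2}+a^2\tau_*\Big).$$

The last term is at most $\eta$. Dividing by $d$ and adding $(d-1)L/2$ proves (9).

*Step 4: consecutive blocks.* Take consecutive blocks of length $T$, and start from $P=I$ at their right end. Run the recursion backward, replacing the current $P$ by $P^\sharp$ before each block. Use the gains

$$K(t)=-\frac{\mu}{\mu^2+\sigma^2}\tilde B(t)^+\Pi(t)A(t),$$

where $\Pi(t)$ is the $P(t+1)$-orthogonal projection onto $\mathcal B(t)$. By (8), every matrix in the recursion has condition number at most $e^{NL}(a^4/q)^T$. The square root of this number bounds $\|\Pi(t)\|$, which gives $k$.

By Lemma 7 and $P^\sharp\ge P$, the mean square of the final state is at most $|x|_P^2$ evaluated at the left end. By (8) and (9), $g_0$ over the union of the blocks is at most

$$NL/2+\sum_{t_0}\big(\Gamma_\epsilon(t_0,T)+\eta\big),$$

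where $t_0$ runs over the left endpoints of the blocks.

*Step 5: placing the blocks.* Among the $T$ residue classes modulo $T$ in $[s,s+m)$, choose one on which the sum of $\Gamma_\epsilon(t,T)+\eta$ is smallest. This sum is at most the first term on the right of (6). Start a block at each point of the class, and discard the last block if it leaves the interval. Discarding it raises the sum by at most $2T(\log a+h)$.

Fewer than $2T$ steps remain uncovered. Set $K=0$ there, at a cost of at most $2\log a$ per step. This proves (6) with $C=NL/2+6T\log a+2Th$. ∎

We can now prove the first main result.

**Theorem 11.** Under Assumption 1, with infima taken over bounded gain sequences,

$$\inf_K\kappa_{\rm unif}(K)=\Theta_{\rm unif}(h),\qquad\inf_K\kappa_{\rm rob}(K)=\Theta_{\rm rob}(h).$$

For $*\in\{{\rm unif},{\rm rob}\}$, let $H_*=\inf\{c>0:\Theta_*(c)<0\}$, with $\inf\emptyset=\infty$. This number depends only on the plant. The plant is uniformly, respectively robustly, stabilizable if and only if

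$$\sigma^2\,\frac{e^{2H_*}-1}{\mu^2}<1.\tag{10}$$

**Proof.** *Upper bounds.* Fix $\epsilon,\eta,T,m$, and use Theorem 10 on each interval $[im,(i+1)m)$. By Remark 3, incomplete intervals contribute a bounded amount, so

$$\kappa_{\rm unif}(K)\le\frac1T\sup_s\Gamma_\epsilon(s,T)+\frac\eta T+\frac Cm .$$

For small $\zeta>0$, Remark 3 also gives $g_\zeta\le g_0+1$ on all these intervals. Hence

$$\kappa_{\rm rob}(K)\le\limsup_n\frac1{nT}\sum_{s<n}\Gamma_\epsilon(s,T)+\frac\eta T+\frac{C+1}m .$$

Take the infimum first over $m$, and then over $\eta,\epsilon,T$.

*Lower bounds.* Fix a bounded $K$ and a length $T$. We claim that for some $\epsilon>0$,

$$\Gamma_\epsilon(s,T)\le g_0(s,s+T)+1\qquad\text{for all }s.\tag{11}$$

Given a subspace trajectory, let $D(t)$ be the part of the singular value decomposition of $\pi_{W(t+1)}B(t)$ with singular values at most $\epsilon$. Then $\|D(t)\|\le\epsilon$, and $\pi_{W(t+1)}(B(t)-D(t))$ has rank $r_\epsilon(t,W)$. For small $\epsilon$, replacing $B$ by $B-D$ changes $g_0(s,s+T)$ by at most $1$, uniformly in $s$ and $W$. Lemma 8 for the modified plant gives (11).

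Taking the supremum over $s$ in (11), dividing by $T$ and letting $T\to\infty$ yields $\Theta_{\rm unif}(h)\le\kappa_{\rm unif}(K)$.

Next fix $\zeta>0$ and a unit initial state, and let $\Sigma(t)=E\,x(t)x(t)'$. For $s\ge1$ we have $\Sigma(s)\ge\zeta^2\operatorname{tr}\Sigma(s-1)\,I$. Propagating this inequality and dropping the later contributions of $\Xi$, we get

$$\operatorname{tr}\Sigma(s+T)\ge\zeta^2e^{g_0(s,s+T)}\operatorname{tr}\Sigma(s-1).$$

Iterate along each residue class of $s$ modulo $T+1$. Cover the boundedly many remaining steps with $\operatorname{tr}\Sigma(s)\ge\zeta^2\operatorname{tr}\Sigma(s-1)$. Averaging the logarithms of these $T+1$ estimates and using (11) gives

$$g_\zeta(0,n)\ge\frac1{T+1}\sum_{s<n}\big(\Gamma_\epsilon(s,T)-1+2\log\zeta\big)-C',$$

with $C'$ independent of $n$. Therefore

$$\limsup_n\frac{g_\zeta(0,n)}n\ge\frac{T\,\Theta_{\rm rob}(h)-1+2\log\zeta}{T+1}.$$

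Letting $T\to\infty$ for each $\zeta$ gives $\kappa_{\rm rob}(K)\ge\Theta_{\rm rob}(h)$.

*Threshold.* Since $0\le r_\epsilon\le\dim W$, the function $\Theta_*$ is nonincreasing and $2$-Lipschitz. Thus $\Theta_*(h)<0$ exactly when $h>H_*$, which is (10). ∎

**Remark 12.** In words, the plant is uniformly stabilizable exactly when, for some $\epsilon>0$ and $T$,

$$\sup_{s,\,W}\ \sum_{t=s}^{s+T-1}\big(j(t,W)-h\,r_\epsilon(t,W)\big)<0.$$

Each input direction that reaches a subsystem removes $h$ units of its logarithmic volume. The theorem says that these volume constraints are the only obstruction. Condition (1) follows from Lemma 8 by keeping one subspace trajectory, the antistable block, and bounding its input rank by $M$.

For ergodic coefficients, the limits in (4) can be evaluated, and robustness comes at no cost. This is the second main result.

**Theorem 13.** Under Assumptions 1 and 5, the maximum

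$$\Theta_{\rm erg}=\max_W\ \frac{2\big(\chi(W)-h\rho(W)\big)}{\dim W}$$

over invariant bundles is attained. For almost every $\omega$,

$$\inf_K\kappa_0(K)=\inf_K\kappa_{\rm rob}(K)=\Theta_{\rm erg},$$

and every causal law, linear or not, satisfies

$$\liminf_{t\to\infty}\frac1t\log\sup_{|x(0)|=1}E|x(t)|^2\ge\Theta_{\rm erg}.$$

Consequently, for almost every $\omega$, the plant is stabilizable if and only if

$$\sigma^2\,\frac{e^{2H_{\rm erg}}-1}{\mu^2}<1,\qquad H_{\rm erg}=\sup_{W:\ \chi(W)\ge0}\frac{\chi(W)}{\rho(W)}.\tag{12}$$

Here a ratio with zero denominator is $\infty$, and an empty supremum is $0$.

**Proof.** Write $\Gamma_\epsilon(\omega,T)$ for $\Gamma_\epsilon(0,T)$ at the realization $\omega$. It is an upper semicontinuous function of finitely many coefficient matrices, so it is measurable. By Birkhoff's theorem and monotonicity in $\epsilon$, almost surely

$$\Theta_{\rm rob}(h)=\Theta^*:=\inf_{\epsilon>0,\,T\ge1}\frac1T\int\Gamma_\epsilon(\omega,T)\,d\mathbb P.$$

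We show that $\Theta^*$ is the stated maximum.

*Step 1: lifts.* Let $\mathcal G$ be the compact disjoint union of the Grassmannians of $\mathbb R^N$. Put

$$\hat\vartheta(\omega,W)=\big(\vartheta\omega,\ (A(\omega)')^{-1}W\big).$$

A *lift* is a $\hat\vartheta$-invariant probability measure on $\Omega\times\mathcal G$ with first marginal $\mathbb P$. Conditioning a lift on $\dim W$ gives a lift, because the new marginal is invariant and absolutely continuous with respect to the ergodic measure $\mathbb P$.

Regard $j$ and $r_\epsilon$ at time $0$ as functions of $(\omega,W)$, equal to zero when $W=\{0\}$. Set

$$F=2(j-hr_0)-\Theta^*\dim W.$$

If a lift $\nu$ has constant dimension $d\ge1$, then invariance and $r_\epsilon\le r_0$ give

$$\frac2d\int(j-hr_0)\,d\nu\le\frac1T\int\Gamma_\epsilon(\omega,T)\,d\mathbb P$$

for all $\epsilon$ and $T$. Hence

$$\int F\,d\nu\le0\qquad\text{for every lift }\nu.\tag{13}$$

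Call a lift *tight* if equality holds.

*Step 2: there is a tight lift of positive dimension.* Introduce the continuous substitute for the rank

$$\tilde r_\epsilon=\sum_i\min\big\{1,(\mathrm{sv}_i/\epsilon-1)^+\big\},$$

formed from the same singular values as $r_\epsilon$. Then $r_{2\epsilon}\le\tilde r_\epsilon\le r_\epsilon$, and $\tilde r_\epsilon\uparrow r_0$ as $\epsilon\downarrow0$. For $W\ne\{0\}$, let $f_\epsilon=2(j-h\tilde r_\epsilon)/\dim W$. This function is bounded and continuous in $W$.

From a countable dense set, choose measurable nonzero subspaces $W_n(\omega)$ such that

$$\sum_{t<n}f_{1/n}\big(\hat\vartheta^t(\omega,W_n(\omega))\big)\ge\Gamma_{1/n}(\omega,n)-1.$$

Let $\nu_n$ be the average over $t<n$ of the laws of $\hat\vartheta^t(\omega,W_n(\omega))$. For $n\ge1/\epsilon$,

$$\int f_\epsilon\,d\nu_n\ge\int f_{1/n}\,d\nu_n\ge\Theta^*-1/n .$$

We use the following standard compactness property [15, §1.5], [17, Ch. 4]. If $X$ is a compact metric space, every sequence of probability measures on $\Omega\times X$ with marginal $\mathbb P$ has a subsequence converging to such a measure. The convergence holds against all bounded functions that are measurable in $\omega$ and continuous on $X$.

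Let $\nu$ be such a limit of the $\nu_n$. It is a lift, because $\hat\vartheta$ preserves this class of test functions and $\nu_n$ differs from its image by at most $2/n$ in total variation. We have $\int f_\epsilon\,d\nu\ge\Theta^*$ for every $\epsilon>0$. Letting $\epsilon\downarrow0$ gives $\int F/\dim W\,d\nu\ge0$. By (13), every constant-dimension component of $\nu$ is tight.

*Step 3: a tight lift of maximal dimension is a bundle.* Let $\nu$ be a tight lift of constant dimension $d\ge1$, with $d$ as large as possible. Let $\nu_\omega$ be its conditional measures. Since $\vartheta$ is invertible, $(A(\omega)')^{-1}$ maps $\nu_\omega$ to $\nu_{\vartheta\omega}$.

Given $\omega$, draw $W_1$ and $W_2$ independently from $\nu_\omega$. The law of $(\omega,W_1,W_2)$ is invariant. Therefore $(\omega,W_1+W_2)$ and $(\omega,W_1\cap W_2)$ define lifts $\nu_+$ and $\nu_\cap$. For a function $\phi$ of $(\omega,W)$, write

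$$\Delta\phi=\phi(W_1+W_2)+\phi(W_1\cap W_2)-\phi(W_1)-\phi(W_2).$$

Clearly $\Delta\dim=0$. Also $r_0(W)=\dim ZW$ for the linear map $Z=B'(A')^{-1}$. Since $Z(W_1\cap W_2)\subset ZW_1\cap ZW_2$, we have $\Delta r_0\le0$.

To treat $j$, let $\xi_0$ be the exterior product of a basis of $W_1\cap W_2$. Let $\xi_i$ be the exterior product of vectors completing it to a basis of $W_i$. Empty products equal $1$. The finite number

$$\alpha(W_1,W_2)=\log\frac{|\xi_0\wedge\xi_1\wedge\xi_2|\;|\xi_0|}{|\xi_0\wedge\xi_1|\;|\xi_0\wedge\xi_2|}$$

does not depend on these choices. The description of $j$ as a volume expansion gives

$$\Delta j=\alpha(W_1,W_2)-\alpha\big((A')^{-1}W_1,(A')^{-1}W_2\big).$$

The time averages of $\Delta j$ therefore telescope, and by stationarity they tend to zero in probability. They are also uniformly bounded, so $\Delta j$ has mean zero.

Combining the three facts,

$$\int F\,d\nu_++\int F\,d\nu_\cap\ge2\int F\,d\nu=0.$$

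By (13), $\nu_+$ and all its constant-dimension components are tight. Maximality of $d$ forces $\dim(W_1+W_2)=d$, so $W_1=W_2$ almost surely. Thus $\nu_\omega$ is a point mass at an invariant bundle $W(\omega)$, and this bundle has value $\Theta^*$. By (13), no invariant bundle has a larger value.

*Step 4: conclusion.* Theorem 11 now gives $\inf\kappa_0\le\inf\kappa_{\rm rob}=\Theta_{\rm erg}$. Lemma 8 and Birkhoff's theorem, applied to the maximizing bundle, give the lower bound for all causal laws.

Since the maximum is attained, $\Theta_{\rm erg}<0$ exactly when $\chi(W)<h\rho(W)$ for all $W$. These inequalities hold if $h>H_{\rm erg}$. Conversely, suppose $\Theta_{\rm erg}<0$. Every $W$ with $\chi(W)\ge0$ then has $\rho(W)>0$, and $\chi(W)/\rho(W)\le h+\Theta_{\rm erg}/2$ because $\rho(W)\le\dim W$. Hence $h>H_{\rm erg}$. This proves (12). ∎

Three cases deserve separate statements.

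**Corollary 14.** Let Assumptions 1 and 5 hold.

(i) Suppose the nonnegative Lyapunov exponents are simple. Express $B(\omega)$ in a basis adapted to the Oseledets splitting at $\vartheta\omega$. Let $\rho_S$ be the mean rank of the rows with indices in $S$. Then, with the conventions of (12),

$$H_{\rm erg}=\max_{\emptyset\ne S\subset\{i:\ \Lambda_i\ge0\}}\ \frac{\sum_{i\in S}\Lambda_i}{\rho_S}.$$

(ii) Suppose that, conditionally on the sequence $A(\cdot)$, every finite family $B(0),\dots,B(n)$ has a joint density. Then, whatever the multiplicities of the exponents,

$$H_{\rm erg}=\max\Big\{\Lambda_1^+,\ \frac1M\sum_i\Lambda_i^+\Big\}.$$

(iii) Suppose $\vartheta$ is a uniquely ergodic homeomorphism of a compact metric space, and $A,B$ are continuous. Then $\inf\kappa_{\rm unif}=\inf\kappa_{\rm rob}=\Theta_{\rm erg}$ for *every* $\omega$. In particular, (12) characterizes uniform stabilizability of almost periodic plants.

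**Proof.** Let $W$ be an invariant bundle and $V=W^\perp$. The Oseledets theorem for the restriction of $A$ to $V$ shows that $V$ is the direct sum of its intersections with the Oseledets spaces. Moreover $j=\log|\det A|-\log|\det A|_V|$. So $\chi(W)$ is the sum of the $\dim W$ exponents that remain after those of $V$ are removed.

(i) Adding to $V$ all Oseledets spaces with negative exponents cannot decrease $\chi$ or increase $\rho$. If $\chi(W)\ge0$, the enlarged $V$ is still a proper subspace. It omits exactly the Oseledets lines in some set $S$ as in the statement, and then $\chi=\sum_{i\in S}\Lambda_i$ and $\rho=\rho_S$. Every such $S$ occurs.

(ii) Fix the sequence $A(\cdot)$, a dimension $d$, and $n=N^2$ distinct times. Consider the tuples $(W(0),B(t_1),\dots,B(t_n))$ for which $r_0(t_i,W)<\min\{d,M\}$ for all $i$. They form a semialgebraic set of dimension at most

$$d(N-d)+n(NM-1)<nNM.$$

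Its projection to the input matrices has Lebesgue measure zero. So almost surely every subspace trajectory loses rank at fewer than $N^2$ times. By Birkhoff's theorem, $\rho(W)=\min\{\dim W,M\}$ for every invariant bundle.

The upper bound now follows from $\chi(W)\le\Lambda_1\dim W$ and $\chi(W)\le\sum_i\Lambda_i^+$. For the lower bound we may assume $\Lambda_1>0$. Take $V$ to be the sum of all Oseledets spaces except the top one, and then the sum of those with nonpositive exponents.

(iii) Define $\tilde\Gamma_\epsilon$ with $\tilde r_\epsilon$ in place of $r_\epsilon$. It is continuous on $\Omega$, and $\Gamma_\epsilon\le\tilde\Gamma_\epsilon\le\Gamma_{2\epsilon}$. By unique ergodicity, its time averages converge uniformly to its integral. Hence $\Theta_{\rm rob}(h)=\Theta^*$ for every $\omega$. For large $m$, the right side of (6) is at most

$$\frac mT\Big(\int\tilde\Gamma_\epsilon(\omega,T)\,d\mathbb P+2\eta\Big)+C$$

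for all $s$. Concatenating intervals gives $\inf\kappa_{\rm unif}\le\Theta^*$. Theorem 11 and the inequality $\Theta_{\rm rob}\le\Theta_{\rm unif}$ complete the proof. ∎

**Remark 15.** Part (i) identifies the combination of exponents anticipated in [11]. It also shows that the exponents alone do not determine the threshold. Suppose $M=1$, the positive exponents are simple, and no exponent is zero. If every unstable coordinate of $B$ is almost surely nonzero, then all $\rho_S$ equal $1$ and (1) is sufficient. If some coordinates vanish for a positive fraction of the time, (1) can fail to be sufficient.

## IV. Examples

The thresholds below are computed exactly from the theorems. Where a probability $p$ appears, the channel is an erasure channel, and the condition is $p>1-e^{-2H}$.

### A. Example 1

Let $A=\operatorname{diag}(e^{\alpha},e^{\beta})$ with $0<\alpha<\beta$. Let $B(t)=e_1$ for odd $t$ and $B(t)=e_2$ for even $t$. This single-input plant is antistable and uniformly controllable in two steps, so it meets the assumptions of [11].

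Each mode has mean input rank $\frac12$, and the pair has mean input rank $1$. Corollary 14(i) gives

$$H_{\rm erg}=\max\{2\alpha,\ 2\beta,\ \alpha+\beta\}=2\beta>\alpha+\beta .$$

For $A=\operatorname{diag}(1.1,\,2)$, condition (1) reads $p>1-1/4.84\approx0.793$, whereas stabilization requires $p>15/16$. So (1) is not sufficient.

### B. Example 2

Modify Example 1 by taking $B(t)=e_1+e_2/(t+1)$ for odd $t$. The change in $B$ tends to zero. At late times, $r_{2\epsilon}$ for either plant is therefore at most $r_\epsilon$ for the other, and the two plants have the same $\Theta_{\rm rob}$. Hence $H_{\rm unif}\ge H_{\rm rob}=2\beta$.

Ordinary ranks give a different answer. The line $\mathbb Re_1$ has $j=\alpha$ and rank one at every second step. Any other line trajectory has $j\le\beta$ and loses rank at most once, because $e^{-(\beta-\alpha)(t+1)}/(t+1)$ is strictly monotone. The plane has $j=\alpha+\beta$ and rank one. Setting $\epsilon=0$ in (4) would thus produce the incorrect threshold $\alpha+\beta$. The numerical rank in Theorem 11 cannot be replaced by the ordinary rank.

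### C. Example 3

The first simulation in [11] samples a rotating system. In our notation, $\vartheta\omega=\omega+0.1\pmod{2\pi}$ and

$$A(\omega)=R(\omega+0.1)\begin{pmatrix}e^{0.05}&0\\0&e^{-0.1}\end{pmatrix}R(\omega)',\qquad
R(\omega)=\begin{pmatrix}\cos\omega&\sin\omega\\-\sin\omega&\cos\omega\end{pmatrix}.$$

Take $B=(1,1)'$ as the input matrix of the sampled plant. The rotation $\vartheta$ is uniquely ergodic, and the columns of $R(\omega)$ span the Oseledets lines. The unstable coordinate of $B$ is $\cos(\omega+0.1)-\sin(\omega+0.1)$, which vanishes only on a null set. Therefore $H_{\rm erg}=0.05$.

By Corollary 14(iii), for every initial phase the plant is uniformly stabilizable exactly when

$$p>1-e^{-0.1}\approx0.0952 .$$

This proves that the threshold observed numerically in [11] is exact.

## V. Conclusions

For bounded LTV plants with boundedly invertible state matrices and one shared multiplicative channel, we determined the optimal uniform and robust mean square rates under bounded gains, for any number of inputs. For ergodic coefficients we also determined, almost surely, the optimal rate in the sense of [11]. In each case the only obstruction is a quotient subsystem whose volume grows at least as fast as its inputs can reduce it.

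For nonstationary coefficients, with neither uniformity nor robustness required, Lemma 8 and Theorem 11 give

$$\limsup_{t\to\infty}\frac{\Gamma_0(0,t)}t\le\inf_K\kappa_0(K)\le\Theta_{\rm rob}(h).$$

We do not claim equality in that case. Singular state matrices and independent channels on different inputs are not treated here.
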